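# A one-inequality proof of the discounted regret bound for Boltzmann learning

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of the main theorem of Anderson and Hespanha (2025), which bounds the discounted regret of Boltzmann learning with contextual information. The normalizing constant of each update is written as an average of three logarithms, and the bound then follows from $\log u\leqslant u-1$. The proof keeps the original constants and covers arbitrary cost ranges, measurement sequences, and decision times. It also applies to classifier-based policies when each class is normalized separately. Two examples show how the conditional expectation in the theorem must be read and why the normalization matters.

**Keywords:** discounted regret, contextual information, multiplicative weights update, Boltzmann learning

## 1. Introduction

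We study an agent that repeatedly observes a measurement, selects an action, and then learns what every action would have cost. In Boltzmann learning (Anderson and Hespanha, 2025), the probability of an action decreases exponentially with its discounted past cost under the same measurement. The main theorem of that paper compares this rule with every deterministic stationary policy.

The established way to prove such a bound uses a potential and three different estimates: one for the discount, one for the range of the costs, and one to linearize. We observe that the first two can be replaced by a single identity. The discount factor and the rescaled cost both lie in $[0,1]$, so they can serve together as the weights of one average.

This paper makes two contributions:

1.) We prove the main theorem from this identity and $\log u\leqslant u-1$, without using any earlier result. The same proof removes a factor from the bound.

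2.) We apply the argument to classifier-based policies. The second theorem of Anderson and Hespanha (2025) fails for the rule as printed, and we prove it, with a smaller constant, for a differently normalized rule.

Section 2 reviews earlier proofs and Section 3 fixes the setting. Section 4 contains the main theorem and its proof, Section 5 treats classifier-based policies, and Section 6 gives the two examples.

## 2. Related Work

Without context or discounting, the theorem is the bound of Freund and Schapire (1997) for *Hedge*, which builds on Littlestone and Warmuth (1994). Discounted versions were considered by Freund and Hsu (2008). The closest work is the *aggregating algorithm with discounting* of Chernov and Zhdanov (2010, Theorem 1). Their argument, combined with the one-step estimate for Hedge and applied to each measurement, is the simplest earlier route to the theorem that we know, and it is our point of comparison. The original proof is deferred to a technical report (Anderson and Hespanha, 2024), and we have not consulted that proof.

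Discounting can also be viewed as a *decreasing learning rate*. It can then be handled through the monotonicity of the mix loss, which rests on Jensen's inequality (de Rooij et al., 2014, Lemmas 1 and 2, following Kalnishkan and Vyugin). Balsubramani (2026) gives exact regret decompositions for varying rates.

Several of our ingredients are known. Tracking the log-probability of the comparator is the *relative entropy analysis* of Freund and Schapire (1999). In *dual-stabilized mirror descent*, Fang et al. (2020) average the update with the initial distribution in logarithmic coordinates and use divergences from the next iterate. The first term of our identity corresponds to one of those divergences. Averaging tangent-line bounds is the device in Pólya's proof of the arithmetic–geometric mean inequality. What we have not seen before is the three-term splitting (7), which treats the discount and the cost at once.

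## 3. Problem Formulation

Let $\mathcal A$ be a finite set of actions and $\mathcal Y$ a set of measurements. Decisions take place at times $t_1\leqslant t_2\leqslant\cdots$. At time $t_k$ the agent observes $y_k\in\mathcal Y$, draws $a_k\in\mathcal A$, and pays $J(a_k,\omega_k)$, where $\omega_k$ is a latent variable. The available information $\mathcal F_k$ is generated by $y_1,\dots,y_k$ and the costs $J(a,\omega_\ell)$, $a\in\mathcal A$, $\ell<k$.

**Definition 1 (Expected cost of a decision)** *The cost of decision $\ell$, averaged over the agent's draw, is*

$$\bar J_\ell:=\sum_{a\in\mathcal A}\mathrm P(a_\ell=a\mid\mathcal F_\ell)\,J(a,\omega_\ell).\tag{1}$$

Anderson and Hespanha (2025) state their bounds in terms of $\mathrm E[J(a_\ell,\omega_\ell)\mid\mathcal F_\ell]$. This equals $\bar J_\ell$ for every fixed latent sequence, and more generally whenever the costs $J(a,\omega_\ell)$ are $\mathcal F_\ell$-measurable.

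For random latent variables, suppose that $a_\ell$ and $\omega_\ell$ are conditionally independent given $\mathcal F_\ell$, as happens when the environment may react to past actions but cannot see the current draw. Then $\bar J_\ell=\mathrm E[J(a_\ell,\omega_\ell)\mid\mathcal F_\ell,\omega_\ell]$, and taking expectations in the bounds below gives the corresponding bounds on expected regret. For the probability-one statement, $\omega_\ell$ must be held fixed as in (1). Section 6.1 shows that the statement is false otherwise.

## 4. Boltzmann Learning

Let $\mathcal Y$ be finite and fix $\lambda\geqslant0$ and $\beta>0$. The energies are

$$E_a(k;y):=\sum_{\ell=1}^{k-1}e^{-\lambda(t_k-t_\ell)}J(a,\omega_\ell)\,I_{y_\ell=y},\tag{2}$$

where $I$ denotes an indicator, and the agent selects actions according to

$$\mathrm P(a_k=a\mid\mathcal F_k)=p_k(a;y_k),\qquad p_k(a;y):=\frac{e^{-\beta E_a(k;y)}}{\sum_{\bar a\in\mathcal A}e^{-\beta E_{\bar a}(k;y)}}.\tag{3}$$

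### 4.1. Main Result: Finite Measurement Sets

**Theorem 1 (Anderson and Hespanha, 2025, Theorem 1)** *Suppose that, with probability one, all the costs $J(a,\omega_\ell)$ lie in $[J_{\min},J_{\max}]$, where $J_{\min}<J_{\max}$. Then, with probability one, every $k\geqslant1$ and every policy $\rho:\mathcal Y\to\mathcal A$ satisfy*

$$\frac1{W_k}\sum_{\ell=1}^k e^{-\lambda(t_k-t_\ell)}\bar J_\ell\leqslant\frac1\delta\Big(\frac1{W_k}\sum_{\ell=1}^k e^{-\lambda(t_k-t_\ell)}J(\rho(y_\ell),\omega_\ell)+\frac{e^{\lambda(t_{k+1}-t_k)}|\mathcal Y|\log|\mathcal A|}{\beta W_k}-(1-\delta)J_{\min}\Big),\tag{4}$$

*where $W_k:=\sum_{\ell=1}^k e^{-\lambda(t_k-t_\ell)}$, $b:=\beta(J_{\max}-J_{\min})$, and $\delta:=(1-e^{-b})/b$.*

**Proof.** We use $\log u\leqslant u-1$ at $u=r/q$, that is,

$$q\log(q/r)\geqslant q-r,\qquad\forall q,r>0.\tag{5}$$

Fix a realization with costs in $[J_{\min},J_{\max}]$ and a measurement $y$. Write $N:=|\mathcal A|$, $p_\ell(a):=p_\ell(a;y)$, $s_\ell:=I_{y_\ell=y}$, and

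$$\gamma_\ell:=e^{-\lambda(t_{\ell+1}-t_\ell)}\in(0,1],\qquad x_\ell(a):=s_\ell\,\frac{J(a,\omega_\ell)-J_{\min}}{J_{\max}-J_{\min}}\in[0,1].$$

By (2), $E_a(\ell+1;y)=\gamma_\ell\big(E_a(\ell;y)+s_\ell J(a,\omega_\ell)\big)$. Taking logarithms in (3) therefore gives

$$\log\big(Np_{\ell+1}(a)\big)=\gamma_\ell\Big(\log\big(Np_\ell(a)\big)-b\,x_\ell(a)\Big)+\kappa_\ell,\tag{6}$$

where $\kappa_\ell$ does not depend on $a$. Abbreviate $q=p_{\ell+1}(a)$, $p=p_\ell(a)$, $x=x_\ell(a)$, and $\gamma=\gamma_\ell$. Then (6) reads

$$\kappa_\ell=(1-\gamma)\log\frac{q}{1/N}+\gamma(1-x)\log\frac qp+\gamma x\log\frac q{e^{-b}p}.\tag{7}$$

The three coefficients are nonnegative and add up to one. Multiplying by $q$, applying (5), and summing over $a$, we obtain

$$\kappa_\ell\geqslant\sum_{a}\Big(q-\frac{1-\gamma}N-\gamma p+\gamma(1-e^{-b})\,p\,x\Big)=\gamma_\ell\,b\,\delta\sum_a p_\ell(a)x_\ell(a).\tag{8}$$

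Substitute (8) into (6) and iterate, starting from $\log(Np_1(a))=0$. With $m_\ell:=\sum_a p_\ell(a)J(a,\omega_\ell)$, this gives, for every $a$,

$$\beta\sum_{\ell=1}^k e^{-\lambda(t_{k+1}-t_\ell)}\,s_\ell\Big(\delta(m_\ell-J_{\min})-\big(J(a,\omega_\ell)-J_{\min}\big)\Big)\leqslant\log\big(Np_{k+1}(a)\big)\leqslant\log N.\tag{9}$$

Now take $a=\rho(y)$ and sum over $y\in\mathcal Y$. Decision $\ell$ contributes only for $y=y_\ell$, in which case $m_\ell=\bar J_\ell$. Hence

$$\sum_{\ell=1}^k e^{-\lambda(t_{k+1}-t_\ell)}\Big(\delta\bar J_\ell-J(\rho(y_\ell),\omega_\ell)+(1-\delta)J_{\min}\Big)\leqslant\frac{|\mathcal Y|\log|\mathcal A|}\beta.$$

Multiplying by $e^{\lambda(t_{k+1}-t_k)}/(\delta W_k)$ gives (4). □

The factor $e^{\lambda(t_{k+1}-t_k)}$ in (4) can be replaced by $1$, because no other term depends on $t_{k+1}$ and the proof allows $t_{k+1}=t_k$.

### 4.2. Comparison with Earlier Proofs

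Chernov and Zhdanov (2010) attach to each action an auxiliary weight, exponential in the discounted regret, and show by induction that the average weight is at most one. They assume a one-step condition on the game, which in this setting is supplied by the estimates of Freund and Schapire (1997). Table 1 lists what the combined argument requires.

**Table 1:** Ingredients of the two proofs.

| Task | Earlier route | This proof |
|---|---|---|
| Discounting | Jensen's inequality for $u\mapsto u^\gamma$ | Identity (7) |
| Range of the costs | Chord bound $e^{-bx}\leqslant1-(1-e^{-b})x$ | The same identity |
| Linearization | $\log u\leqslant u-1$ | $\log u\leqslant u-1$, termwise |
| Quantity tracked | Average of auxiliary weights | The agent's probability of the comparator action |

The earlier route is already short, and both proofs ultimately rest on the concavity of the logarithm. The simplification is that three successive estimates become the single estimate (8), and no auxiliary weights are needed.

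## 5. Continuum Measurement Spaces with Classifier-Based Policies

Now let each $y_k$ be a probability vector over a finite set of classes $\mathcal C$. A *classifier-based policy* selects $a$ with probability $\langle z_a,y_k\rangle$, where $z_a(c)\geqslant0$ and $\sum_a z_a(c)=1$ for every $c\in\mathcal C$.

Define $E_a(k;c)$ by (2) with $y_\ell(c)$ in place of the indicator, and define $p_k(a;c)$ from these energies as in (3). We consider the rule

$$\mathrm P(a_k=a\mid\mathcal F_k)=\sum_{c\in\mathcal C}y_k(c)\,p_k(a;c).\tag{10}$$

The idea of mixing several learners and charging each one its share of the cost comes from Blum and Mansour (2007).

**Theorem 2 (Classifier-based measurement sets)** *Under the cost assumption of Theorem 1, with probability one, the rule (10) satisfies, for every $k\geqslant 1$ and every classifier-based policy,*

$$\frac1{W_k}\sum_{\ell=1}^k e^{-\lambda(t_k-t_\ell)}\bar J_\ell\leqslant\frac1\delta\Big(\frac1{W_k}\sum_{\ell=1}^k e^{-\lambda(t_k-t_\ell)}\sum_a\langle z_a,y_\ell\rangle J(a,\omega_\ell)+\frac{|\mathcal C|\log|\mathcal A|}{\beta W_k}-(1-\delta)J_{\min}\Big).\tag{11}$$

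**Proof.** The only property of $s_\ell$ used to derive (9) was $s_\ell\in[0,1]$. So (9) holds for each class $c$, with $s_\ell=y_\ell(c)$, $m_\ell=m_{\ell,c}:=\sum_a p_\ell(a;c)J(a,\omega_\ell)$, and $t_{k+1}=t_k$. Multiply it by $z_a(c)$ and sum over $a$ and $c$, using

$$\sum_a z_a(c)=1,\qquad\sum_c y_\ell(c)=1,\qquad\sum_c y_\ell(c)\,m_{\ell,c}=\bar J_\ell.$$

Dividing by $\beta\delta W_k$ gives (11). □

Theorem 2 of Anderson and Hespanha (2025) has the larger term $e^{\lambda(t_{k+1}-t_k)}|\mathcal C|\log(|\mathcal A||\mathcal C|)$ in place of $|\mathcal C|\log|\mathcal A|$. It is stated for the jointly normalized rule

$$\mathrm P(a_k=a\mid\mathcal F_k)=\frac{\sum_c y_k(c)\,e^{-\beta E_a(k;c)}}{\sum_c y_k(c)\sum_{\bar a}e^{-\beta E_{\bar a}(k;c)}},\tag{12}$$

for which Section 6.2 gives a counterexample.

## 6. Examples

Both examples use $\mathcal A=\{0,1\}$, $[J_{\min},J_{\max}]=[0,1]$, $\beta=1$, $t_\ell=\ell$, and $\lambda=0$, so that $\delta=1-1/e$. By continuity, the violations persist for small $\lambda>0$.

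### 6.1. Finite Measurements: Averaging over the Latent Variable

Take a single measurement and $J(a,\omega)=\omega$, where the $\omega_\ell$ are independent fair bits. If the expectation also averages over $\omega_\ell$, then $\mathrm E[J(a_\ell,\omega_\ell)\mid\mathcal F_\ell]=1/2$ for every decision rule. With probability $1/8$ the first three bits are zero, and the right-hand side of (4) at $k=3$ is then $(\log2)/(3\delta)<0.37$. Under that reading, no rule satisfies the bound with probability one.

### 6.2. Continuum Measurements: Joint Normalization

Take $\mathcal C=\{1,2\}$ and $\varepsilon=10^{-3}$. For 7 rounds, let $y_\ell=(1,0)$ and let both actions cost $1$. For the next 1000 rounds, let $y_\ell=(1-\varepsilon,\varepsilon)$ and let action $a$ cost $a$.

Throughout the second phase, $E_a(\ell;1)\geqslant7$ and $0\leqslant E_a(\ell;2)\leqslant1$. Since $e^{-7}<\varepsilon$, the rule (12) selects action $1$ with probability at least

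$$\frac{\varepsilon/e}{2e^{-7}+2\varepsilon}\geqslant\frac1{4e}.$$

Its total expected cost is therefore at least $7+1000/(4e)>98$. The policy that always selects action $0$ pays $7$, so the bound stated for (12) would limit that total to $(7+2\log4)/\delta<16$.

## 7. Conclusion

We derived the discounted regret bound for Boltzmann learning, with its original constants, from one identity for the normalizing constant and the inequality $\log u\leqslant u-1$. The argument holds for each realization and carries over to classifier-based policies when every class has its own normalization.
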